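# THE LEAST GAIN OF NONLINEAR OVER LINEAR PRINCIPAL COMPONENTS FOR UNIFORM DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

For a random vector uniformly distributed on a bounded domain of $\mathbf R^n$, $n\ge2$, with continuous boundary, the variances $\lambda_j^*$ of the first $n$ nonlinear principal components exceed the linear variances $\lambda_j$. We study how small the excess can be. It is shown that $\sum_j(1-\lambda_j/\lambda_j^*)$ is bounded below by a positive absolute constant and by $1-Cn^{-1/2}$, where both the constant 1 and the order of the error are optimal. The infimum of $\sum_j\lambda_j^*/\sum_j\lambda_j$ is $1+1/(2n)+O(n^{-3/2})$. When the covariance matrix is the identity, the infimum of the Poincaré constant $\lambda_1^*$ is $1+1/n-(c_*+o(1))n^{-3/2}$ as $n\to\infty$, with an explicit constant $c_*\approx0.737$. This expansion is realized by balls surrounded by a foam of Gaussian density. The ball itself is not optimal in any dimension $n\ge2$.

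*AMS subject classifications.* Primary 62H25; secondary 35P15, 60E15.
*Key words and phrases.* Nonlinear principal components, Poincaré constant, Neumann eigenvalues, Stein kernel, homogenization.

## 1. Introduction

Let $\mathbf X$ be a random vector (r.v.) uniformly distributed on a domain $\Omega\subset\mathbf R^n$, $n\ge2$. By a domain we always mean a bounded, connected open set with continuous boundary. We suppose that $\mathbf E\mathbf X=\mathbf 0$ and denote by $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of the covariance matrix $\Sigma$.

The *nonlinear principal components* (NLPCs) of Salinelli (1998) are obtained by successively maximizing $\operatorname{Var}\psi(\mathbf X)$ subject to $\mathbf E|\nabla\psi(\mathbf X)|^2=1$, each component being uncorrelated with the preceding ones. Their variances are $\lambda_j^*=1/\mu_j$, where $0=\mu_0<\mu_1\le\mu_2\le\cdots$ are the Neumann eigenvalues of $-\Delta$ on $\Omega$. In particular, $\lambda_1^*$ is the Poincaré constant of $\mathbf X$. Salinelli observed that

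$$\lambda_j^*>\lambda_j,\qquad j=1,\dots,n. \tag{1}$$

In his Theorem 6 he studied the excess of nonlinear over linear variability among rectangles; on a cube, every ratio $\lambda_j^*/\lambda_j$ equals $12/\pi^2$. We ask how far (1) can be improved when the domain is arbitrary.

Two lines of earlier work bear on this question. The first concerns general distributions. When $\Sigma=\mathrm{Id}$, the equality $\lambda_1^*=1$ characterizes the normal law [Borovkov and Utev (1984), Chen and Lou (1987); see Salinelli (2009) for NLPCs]. The closest result to ours is the quantitative version due to Courtade, Fathi and Pananjady (2019): if $\operatorname{tr}\Sigma=n$, then

$$n(\lambda_1^*-1)\ge S^2\ge W_2^2,$$

where $S$ is the Stein discrepancy and $W_2$ is the Wasserstein distance from the standard normal law. For $n\ge2$, however, uniform distributions on domains come arbitrarily close to the normal law in $W_2$. This distance therefore gives no gap valid for all domains.

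The second line fixes the volume. Szegő (1954) and Weinberger (1956) showed that the ball then minimizes $\lambda_1^*$. He, Li and Tang (2026), proving a conjecture of Ashbaugh and Benguria (1993), showed that among smooth domains it also minimizes $\sum_{j\le n}\lambda_j^*$. Since the ball minimizes $\operatorname{tr}\Sigma$ as well, these results do not bound the ratios of nonlinear to linear variances from below.

In this paper we prove three sharp forms of (1). Here and below, $c$ and $C$ are positive constants, absolute unless otherwise indicated. Put $d(\Omega)=\sum_{j=1}^n(1-\lambda_j/\lambda_j^*)$. First, every domain satisfies

$$d(\Omega)\ge\max\{c,\ 1-Cn^{-1/2}\}. \tag{2}$$

Second, for the total variability,

$$1+\frac1{2n}-\frac{C}{n^{3/2}}\ \le\ \inf_\Omega\frac{\lambda_1^*+\dots+\lambda_n^*}{\operatorname{tr}\Sigma}\ \le\ 1+\frac1{2(n-1)}. \tag{3}$$

Third, if $\kappa_n=\sup_\Omega\operatorname{tr}\Sigma/\lambda_1^*$, then as $n\to\infty$

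$$\kappa_n=n-1+\frac{c_*+o(1)}{\sqrt n},\qquad c_*=\max_{a\ge0}\frac{2\sqrt2\,a\,\phi(a)}{\phi(a)+a\Phi(a)}\approx0.737, \tag{4}$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. The expansion (4) also holds when the supremum is restricted to $\Sigma=\mathrm{Id}$. Since $d(\Omega)\le n-\operatorname{tr}\Sigma/\lambda_1^*$, it shows that the constant 1 and the order $n^{-1/2}$ in (2) are optimal. The ball gives only $n-1+O(1/n)$ in (4).

Section 2 derives the basic inequality, and Section 3 proves the lower bounds in (2) and (3). Section 4 contains the examples. Section 5 completes the proof of (4).

## 2. A Stein identity and the Newtonian potential

For matrices, $A:B$ is the Hilbert–Schmidt product, $|A|$ the corresponding norm and $\|A\|$ the operator norm. Functions inside an expectation are evaluated at $\mathbf X$, and $\|f\|_2^2=\mathbf E|f|^2$.

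We use two forms of Ky Fan's principle. If $u_1,\dots,u_k\in H^1(\Omega)$ and $\mathbf E(\nabla u_i\cdot\nabla u_j)=\delta_{ij}$, then

$$\sum_{i\le k}\operatorname{Var}u_i\le\sum_{j\le k}\lambda_j^*. \tag{5}$$

If $u\in H^1(\Omega;\mathbf R^n)$ and $\operatorname{Cov}u$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_n$, then

$$\mathbf E|\nabla u|^2\ge\sum_{j\le n}\mu_j\gamma_j. \tag{6}$$

Let $K$ be a symmetric positive definite matrix and $T$ a square integrable matrix field on $\Omega$. We call $(K,T)$ a *Stein pair* if

$$\mathbf E(\operatorname{div}v-K\mathbf X\cdot v)=\mathbf E(T:\nabla v)\qquad\forall v\in H^1(\Omega;\mathbf R^n). \tag{7}$$

Part (ii) of the next lemma is essentially Theorem 2.4 of Courtade, Fathi and Pananjady (2019). Part (i) takes all $n$ variances into account.

**LEMMA 1.** (i) *There is a Stein pair with $\|K\|\le\mu_n$ and $\mathbf E|T|^2\le n-\operatorname{tr}K\Sigma\le d(\Omega)$.*

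(ii) *There is a Stein pair with $K=\mu_1\mathrm{Id}$ and $\mathbf E|T|^2\le n-\mu_1\operatorname{tr}\Sigma$.*

PROOF. Let $\mathcal K$ be the convex hull of the symmetric matrices with eigenvalues $\mu_1,\dots,\mu_n$, and put

$$\Psi(v,K)=n-\operatorname{tr}K\Sigma+2\mathbf E(\operatorname{div}v-K\mathbf X\cdot v)+\mathbf E|\nabla v|^2.$$

For $u=x+v$ we have

$$\Psi(v,K)=\mathbf E|\nabla u|^2-\operatorname{tr}(K\operatorname{Cov}u)+\operatorname{tr}(K\operatorname{Cov}v).$$

By (6), $\max_{K\in\mathcal K}\Psi(v,K)\ge0$ for every $v$. The function $\Psi$ is continuous, convex in $v$ and affine in $K$, and $\mathcal K$ is compact. By the minimax theorem, a single $K\in\mathcal K$ satisfies $\Psi(\cdot,K)\ge0$. Replacing $v$ by its multiples gives

$$|\mathbf E(\operatorname{div}v-K\mathbf X\cdot v)|^2\le(n-\operatorname{tr}K\Sigma)\,\mathbf E|\nabla v|^2,$$

and the Riesz representation theorem supplies $T$. The trace inequality $\operatorname{tr}K\Sigma\ge\sum_j\mu_j\lambda_j$ on $\mathcal K$ completes (i). For (ii), the Poincaré inequality gives $\Psi(\cdot,\mu_1\mathrm{Id})\ge0$ directly. □

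In the rest of this section $n\ge5$. Let $G$ be the fundamental solution of $-\Delta$, so that $G*G=|x|^2G/(2(n-4))$. For a bounded measurable set $A$, put $U_A=G*1_A$ and let $R_A$ be the radius of a ball of volume $|A|$. Comparison with that ball gives

$$R_A^2\le\frac{n+2}{n|A|}\int_A|x|^2\,dx. \tag{8}$$

**LEMMA 2.** *We have $\int_AU_A\le 2R_A^2|A|/(n^2-4)$ and $\int_{\mathbf R^n}U_A^2\le Cn^{-4}R_A^4|A|$.*

PROOF. The two quantities are the integrals over $A\times A$ of $G(x-y)$ and $(G*G)(x-y)$. Both kernels are radially decreasing, so by the Riesz rearrangement inequality it suffices to consider a ball of radius $R$. With $r=|x|$, its potential is

$$\frac{R^2}{n(n-2)}+\frac{R^2-r^2}{2n}\quad(r<R),\qquad\frac{R^nr^{2-n}}{n(n-2)}\quad(r\ge R).$$

Integration gives both bounds. □

Write $\chi=1_\Omega$, $U=U_\Omega$ and $\langle F\rangle=|\Omega|^{-1}\int_{\mathbf R^n}F$, and extend $T$ by zero. The next lemma projects $T$ onto the gradient fields of the whole space, a standard device in proving the bounds of Hashin and Shtrikman (1962) for composite media.

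**LEMMA 3.** *Let $(K,T)$ be a Stein pair with $\mathbf E|T|^2\le1$. Put $L=\|K\|$, $Q=|Kx|^2-\operatorname{tr}K$ and $w=\nabla U+G*(\chi Kx)$. Then $\|Q\|_2\le6\sqrt nL$ and*

$$\mathbf E|T|^2\ \ge\ 1+\mathbf E(QU)-nL^2\langle U^2\rangle+\langle|T+\nabla w|^2\rangle. \tag{9}$$

PROOF. Taking $v=Q\,Kx$ in (7) gives

$$\mathbf EQ^2=2\mathbf E(\mathbf X\cdot K^3\mathbf X)-\mathbf E\big[T:(QK+2K\mathbf X\otimes K^2\mathbf X)\big].$$

Put $q=\|Q\|_2$. Since $\||K\mathbf X|^2\|_2\le nL+q$, we obtain $q^2\le4L(nL+q)+\sqrt nLq$. Hence $q\le6\sqrt nL$.

We have $-\Delta w=\nabla\chi+\chi Kx$. Thus (7) says that $\langle(T+\nabla w):\nabla v\rangle=0$ for compactly supported $v\in H^1$. The decay of $w$ allows the choice $v=w$, so

$$\mathbf E|T|^2=\langle|\nabla w|^2\rangle+\langle|T+\nabla w|^2\rangle.$$

Moreover,

$$\langle|\nabla w|^2\rangle=\langle|\nabla^2U|^2\rangle+2\langle\chi Kx\cdot\nabla U\rangle+\frac1{|\Omega|}\int_\Omega\int_\Omega G(x-y)\,Kx\cdot Ky\,dx\,dy.$$

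The first term is $\langle\chi^2\rangle=1$. Writing $\chi=-\Delta U$ and integrating by parts, we find that the second is

$$2\langle K\nabla U\cdot\nabla U\rangle-\operatorname{tr}K\,\langle|\nabla U|^2\rangle\ge-\operatorname{tr}K\ \mathbf EU.$$

Since $2Kx\cdot Ky\ge|Kx|^2+|Ky|^2-L^2|x-y|^2$, the third is at least $\mathbf E(|K\mathbf X|^2U)-(n-4)L^2\langle U^2\rangle$. This proves (9). □

## 3. Lower bounds for the nonlinear variances

To apply (9) we must show that $L$ is comparable to a fixed proportion of the eigenvalues of $K$. Given a Stein pair, choose coordinates in which $K=\operatorname{diag}(k_1,\dots,k_n)$ with $k_1\le\dots\le k_n$. Put $y_i=\sqrt{k_i}\,x_i$ and $t_i^2=\sum_j\mathbf ET_{ij}^2$.

Let $F$ be bounded and continuous, with mean zero under the standard normal law. Then $\psi'-y\psi=F$ has a solution with $|\psi|,|\psi'|\le2\sup|F|$ [Stein (1986), Lecture II]. Let $g$ be a Lipschitz function of $y_1,\dots,y_{i-1}$, and apply (7) to $v=k_i^{-1/2}\psi(y_i)g\,e_i$. Since $k_j\le k_i$ for $j\le i$, we obtain

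$$|\mathbf E(F(y_i)g)|\le2t_i\sup|F|\,\big(\|g\|_2+\|\nabla_yg\|_2\big). \tag{10}$$

**LEMMA 4.** *Let $\mathbf E|T|^2\le1$ and $h=\lceil3n/4\rceil$. If $n$ exceeds an absolute constant, then $\mu_n\le Ck_h$.*

PROOF. Fix two bounded Lipschitz functions $f_1,f_2$ that are centered and orthonormal for the standard normal law. Let $\Gamma$ be the Gram matrix, under the law of $\mathbf X$, of the $2h$ functions $f_l(y_i)$ with $l=1,2$ and $i\le h$.

By (10) with $g=1$, the $i$th diagonal $2\times2$ block of $\Gamma-\mathrm{Id}$ has norm at most $Ct_i$. Next take $F=f_l$ and $g=\sum_{j<i}\sum_m a_{jm}f_m(y_j)$ with $|a|=1$. This shows that the part of row $(i,l)$ to the left of the diagonal block has Euclidean norm at most $Ct_i(1+\|\Gamma\|^{1/2})$. Since $\Gamma$ is symmetric and $\sum t_i^2\le1$,

$$|\Gamma-\mathrm{Id}|\le C(1+\|\Gamma\|^{1/2})\le C(2+|\Gamma-\mathrm{Id}|^{1/2}).$$

Hence $|\Gamma-\mathrm{Id}|\le C$, and $\Gamma\ge\frac12$ on a subspace of dimension at least $2h-C\ge n+1$. The function $g$ with coefficient vector $a$ in this subspace satisfies

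$$\mathbf E|\nabla_xg|^2\le Ck_h|a|^2\le2Ck_h\mathbf Eg^2.$$

The min–max principle gives the conclusion. □

**THEOREM 5.** *Every domain in $\mathbf R^n$, $n\ge2$, satisfies $d(\Omega)\ge\max\{c,1-Cn^{-1/2}\}$.*

PROOF. We may suppose that $d(\Omega)\le1$, and we use the pair of Lemma 1(i).

First let $n$ be large. By Lemma 4, $L\le\mu_n\le Ck_h$. Write $x=(x',x'')$ with $x''=(x_h,\dots,x_n)$, which has at least $n/4$ coordinates. By Plancherel's theorem,

$$\int U^2=\int|\hat\chi|^2|\xi|^{-4}\,d\xi\le\int|\hat\chi|^2|\xi''|^{-4}\,d\xi.$$

The last expression is the integral over $x'$ of the squared $L^2$ norm of the Newtonian potential, in the variables $x''$, of the section of $\Omega$ at $x'$. Applying Lemma 2, (8) and Jensen's inequality to each section, we get

$$\langle U^2\rangle^{1/2}\le\frac C{n^2}\big\||\mathbf X''|^2\big\|_2\le\frac{C}{n^2k_h^2}\big\||K\mathbf X|^2\big\|_2\le\frac{CL}{nk_h^2}\le\frac C{nL}.$$

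Lemma 3 and the Cauchy–Schwarz inequality now give $d(\Omega)\ge1-Cn^{-1/2}$.

It remains to exclude, for each fixed $n$, a sequence of domains with $d(\Omega)\to0$. Rescale such a sequence so that $k_1=1$. Choose $n+1$ bounded Lipschitz functions of $y_1$ that are orthonormal for the normal law. By (10) their Gram matrix tends to the identity. So $\mu_n$ stays bounded, and hence so does $K$.

Put $f=|\Omega|^{-1/2}\chi$ and $S=|\Omega|^{-1/2}T$. Then $\int f^2=1$, $\int|x|^2f^2\le\operatorname{tr}K\Sigma\le n$ and $\int|S|^2\to0$. By (7),

$$\nabla f+Kxf=\operatorname{div}S,\qquad\text{whence}\qquad|\hat f|\le|\hat S|+|\widehat{Kxf}|/|\xi|.$$

Thus both $f^2$ and $|\hat f|^2$ are tight, and a subsequence of $f$ converges in $L^2(\mathbf R^n)$. We may also suppose that $K\to K_\infty$. The limit of $f$ is a nonzero solution of $\nabla f+K_\infty xf=0$, so it is a Gaussian function. But a limit of multiples of indicator functions takes at most one nonzero value, a contradiction. □

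**THEOREM 6.** *Every domain in $\mathbf R^n$, $n\ge2$, satisfies*

$$\sum_{j=1}^n\lambda_j^*\ge\Big(1+\frac1{2n}-\frac C{n^{3/2}}\Big)\operatorname{tr}\Sigma.$$

PROOF. Take $\Sigma$ diagonal with $\operatorname{tr}\Sigma=n$, and put $\Lambda=\sum_{j\le n}(\lambda_j^*-\lambda_j)\ge0$. We may suppose that $n$ is large and $\Lambda\le1$.

Let $\lambda_i+\varepsilon_i$ be the supremum of $\operatorname{Var}g(X_i)$ over polynomials $g$ with $\mathbf Eg'(X_i)^2=1$. Then $\varepsilon_i\ge0$, and (5) gives $\sum\varepsilon_i\le1$. Apply the Cauchy–Schwarz inequality for the nonnegative form $(\lambda_i+\varepsilon_i)\mathbf Eg'^2-\operatorname{Var}g$ to $x_i$ and $x_i^3$. It gives

$$3\lambda_i^2-\mathbf EX_i^4\le3\big(\varepsilon_i(\lambda_i+\varepsilon_i)\mathbf EX_i^4\big)^{1/2}.$$

Therefore $\mathbf EX_i^4\ge3\lambda_i^2-8(\varepsilon_i\lambda_i^3)^{1/2}$, this bound being trivial unless $\varepsilon_i\le\lambda_i$ and $\mathbf EX_i^4\le3\lambda_i^2$. Equivalently,

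$$\operatorname{Var}\big(X_i^2/(2\sqrt{\lambda_i})\big)\ge\lambda_i/2-2\sqrt{\varepsilon_i\lambda_i}.$$

The $2n$ functions $x_i$ and $x_i^2/(2\sqrt{\lambda_i})$ have orthonormal gradients. By (5),

$$n+1+n\lambda_n^*\ge\sum_{j\le2n}\lambda_j^*\ge n+\frac n2-2\sqrt n.$$

So $\lambda_n^*\ge\frac12-3n^{-1/2}$, and Theorem 5 yields $\Lambda\ge\lambda_n^*\,d(\Omega)\ge\frac12-Cn^{-1/2}$. □

## 4. Two examples: uniform distributions on lenses and perforated balls

### 4.1. Gaussian lenses

The first example is a thin domain, of the kind studied by Hale and Raugel (1992). It proves the upper bound in (3). It also shows that the first $n-1$ inequalities in (1) can be nearly equalities simultaneously.

**THEOREM 7.** *For each $n\ge2$ there is a sequence of Lipschitz domains along which $\lambda_j\to1$ and $\lambda_j^*\to1$ for $j<n$, while $\lambda_n\to0$ and $\limsup\lambda_n^*\le\frac12$.*

PROOF. Let

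$$\Omega=\{(x',x_n):\ x'\in(-A,A)^{n-1},\ |x_n|<\varepsilon e^{-|x'|^2/2}\}.$$

The assertions about $\lambda_j$ hold when $\varepsilon\to0$ and then $A\to\infty$. Put $x_n=\varepsilon se^{-|x'|^2/2}$. Then $s$ is uniform on $(-1,1)$ and independent of $x'$, whose coordinates are independent truncated normal variables. In these variables, for $0<\eta<1$,

$$|\nabla u|^2\ge|\nabla_{x'}u+sx'u_s|^2+\varepsilon^{-2}u_s^2\ge(1-\eta)|\nabla_{x'}u|^2+(\varepsilon^{-2}-nA^2/\eta)u_s^2.$$

Hence $\liminf_{\varepsilon\to0}\mu_j$ is at least the $j$th positive Neumann eigenvalue of the cube $(-A,A)^{n-1}$ with Gaussian weight.

In one dimension, the derivative of a Neumann eigenfunction of $-u''+xu'$ with eigenvalue $\nu>0$ is a Dirichlet eigenfunction with eigenvalue $\nu-1$. Comparison with the whole line shows that the $k$th positive Neumann eigenvalue is at least $k$. On the cube, therefore, all positive eigenvalues are at least 1, and at most $n-1$ of them are less than 2. Together with (1), this proves the theorem. □

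### 4.2. Balls surrounded by a foam

Let $B_R$ be the centered ball of radius $R$. Put $g(r)=r^{1-n/2}J_{n/2}(r)$, and let $p_n$ be the first positive zero of $g'$. Then

$$g''+\frac{n-1}rg'-\frac{n-1}{r^2}g+g=0,$$

and $\mu_1(B_{p_n})=1$ [Weinberger (1956)]. On $(0,p_n]$ put $\beta=rg'/g$ and $y=1-\beta$. The equation becomes $ry'+ny=r^2+y^2$, that is,

$$y(r)=\frac{r^2}{n+2}+r^{-n}\int_0^ry(s)^2s^{n-1}\,ds.$$

Thus $0<y<1$ on $(0,p_n)$, and $0<y-r^2/(n+2)<1/n$ on $(0,p_n]$. Since $y(p_n)=1$, it follows that $n<p_n^2<n+2$. Define

$$V(R)=\frac{nR^2}{n+2}-(n-1)+n\beta(R)=1-nR^{-n}\int_0^Ry^2r^{n-1}\,dr.$$

Then $0<V<1$ and, uniformly for $R\le p_n$,

$$\beta(R)=1-\frac{R^2}n+O\Big(\frac1n\Big),\qquad V(R)=1-\frac{R^4}{n^2}+O\Big(\frac1n\Big). \tag{11}$$

In particular, a ball has $\operatorname{tr}\Sigma/\lambda_1^*=n-1+V(p_n)=n-1+O(1/n)$.

Now fix $R<p_n$ with $\beta(R)<(n-1)/n$. We define a radial volume fraction $\theta$ and a radial conductivity $\alpha$. For $r<R$ put $\alpha=\theta=1$. For $r\ge R$ put

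$$\alpha(r)=\beta(R)\exp\Big(-\frac{n(r^2-R^2)}{2(n-1)}\Big),\qquad\theta(r)=\frac n{n-1}\alpha(r).$$

For $r>R$ we then have $0<\theta<1$ and

$$\alpha'=-r\theta,\qquad(\alpha r^n)'=(n-1-r^2)\theta r^{n-1}. \tag{12}$$

Integrating (12), we find that the second moment of $\theta$ is

$$m(R)=\frac{\int|x|^2\theta\,dx}{\int\theta\,dx}=n-1+\frac{V(R)}{D(R)}, \tag{13}$$

where

$$D(R)=1+\frac{n^2\beta(R)I(R)}{(n-1)R},\qquad I(R)=\int_R^\infty\Big(\frac rR\Big)^{n-1}\exp\Big(-\frac{n(r^2-R^2)}{2(n-1)}\Big)dr.$$

**LEMMA 8.** *For all sufficiently large $A$, every $f\in H^1(B_A)$ with $\int_{B_A}\theta f=0$ satisfies $\int_{B_A}\theta f^2\le\int_{B_A}\alpha|\nabla f|^2$.*

PROOF. We may take $f$ smooth and treat its spherical harmonic components separately.

Let $\tilde g=g$ on $(0,R]$ and $\tilde g=g(R)r/R$ on $[R,A]$. The flux $\alpha\tilde g'$ is continuous at $R$, and by (12)

$$(\alpha r^{n-1}\tilde g')'=\big((n-1)\alpha r^{-2}-\theta\big)r^{n-1}\tilde g.$$

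The radial factor $b$ of a component of degree at least 1 vanishes at the origin. Integration by parts gives

$$\int_0^A\Big(\alpha b'^2+\frac{n-1}{r^2}\alpha b^2-\theta b^2\Big)r^{n-1}dr=\int_0^A\alpha\tilde g^2\big[(b/\tilde g)'\big]^2r^{n-1}dr+\alpha(A)A^{n-2}b(A)^2\ge0.$$

This settles the nonradial components.

For the radial component we use a standard one-dimensional argument [compare Chen and Wang (1997)]. Let $d\rho=\theta r^{n-1}dr$ on $[0,A]$, and let $m_A$ be the $\rho$-average of $r^2$. By (13), $n-1<m_A<n$ for large $A$. Put

$$F(r)=\int_r^A(s^2-m_A)\,d\rho=\int_0^r(m_A-s^2)\,d\rho.$$

Then $F\le\alpha r^n$: use the second expression for $r<R$, and the first together with (12) for $r>R$.

The nonnegative kernel $k(r,s)=\rho[0,r\wedge s]\,\rho[r\vee s,A]/\rho[0,A]$ satisfies $\int2s\,k(r,s)\,ds=F(r)$. If $\int b\,d\rho=0$, Hoeffding's covariance identity and the symmetry of $k$ give

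$$\int b^2d\rho=\iint k\,b'(r)b'(s)\,dr\,ds\le\iint k\,b'(r)^2\,\frac sr\,dr\,ds=\int\frac F{2r}\,b'^2dr\le\frac12\int\alpha b'^2r^{n-1}dr.\qquad\square$$

We next realize $\theta$ by true domains. The construction is a standard periodic homogenization [see Cioranescu and Saint Jean Paulin (1979)]. The ratio $\alpha/\theta=(n-1)/n$ is the dilute limit of the Hashin–Shtrikman bound.

**LEMMA 9.** *There is a sequence of Lipschitz domains, with $\Sigma$ a multiple of the identity, along which $\operatorname{tr}\Sigma\to m(R)$ and $\liminf\mu_1\ge1$.*

PROOF. Fix a large $A$ and a small $\eta>0$. Divide $B_A\setminus B_R$ into finitely many spherical shells $S_l$. On each of them replace $\theta$ by a constant $\theta_l\in(0,1)$ with $|\theta_l/\theta-1|\le\eta$, and replace $\alpha$ by $(n-1)\theta_l/n$. Lemma 8 remains true for these new weights, with an extra factor $(1+\eta)/(1-\eta)$ on the right.

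From each cell of the lattice $\varepsilon\mathbf Z^n$ whose closure lies in the interior of $S_l$, remove the concentric closed cube of side $(1-\theta_l)^{1/n}\varepsilon$. What remains of $B_A$ is a Lipschitz domain $\Omega_\varepsilon$. It has the symmetries of the cube, so it is centered and its covariance matrix is scalar. As $\varepsilon\to0$, $1_{\Omega_\varepsilon}$ converges weakly* to the new $\theta$.

Take a sequence $\varepsilon\to0$ along which $\mu_1(\Omega_\varepsilon)$ tends to its lower limit, which we may suppose finite. Let $f_\varepsilon$ be corresponding eigenfunctions with $\int_{\Omega_\varepsilon}f_\varepsilon^2=1$. There are only finitely many cell shapes. Extending $f_\varepsilon$ cell by cell, by operators that preserve constants, we therefore obtain a bounded sequence in $H^1(B_A)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to a function $f$ with $\int\theta f=0$ and $\int\theta f^2=1$.

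Fix $l$ and $i$. Let $W_\varepsilon$ be the union of the lines parallel to $e_i$ that miss every hole of the full periodic pattern with parameter $\theta_l$. Its indicator does not depend on $x_i$, and its density is

$$\alpha_l=1-(1-\theta_l)^{(n-1)/n}\ge(n-1)\theta_l/n.$$

For $\psi\in C_c^\infty(S_l)$ we have

$$\int_{\Omega_\varepsilon\cap S_l}(\partial_if_\varepsilon)^2\ge\int_{W_\varepsilon}(2\psi\,\partial_if_\varepsilon-\psi^2)=-\int_{W_\varepsilon}(2f_\varepsilon\partial_i\psi+\psi^2)\longrightarrow\alpha_l\int(2\psi\,\partial_if-\psi^2).$$

Take the supremum over $\psi$, sum over $i$ and $l$, and use weak lower semicontinuity on $B_R$. We get

$$\liminf\mu_1(\Omega_\varepsilon)\ge\int_{B_A}\alpha|\nabla f|^2\ge\frac{1-\eta}{1+\eta}.$$

Finally let $\eta\to0$ and $A\to\infty$. □

**THEOREM 10.** (i) *For every $n\ge2$, the ball does not maximize $\operatorname{tr}\Sigma/\lambda_1^*$.*

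(ii) $\liminf_{n\to\infty}\sqrt n\,(\kappa_n-n+1)\ge c_*$.

*Both statements remain true among Lipschitz domains with $\Sigma=\mathrm{Id}$.*

PROOF. By Lemma 9 and scale invariance, it suffices to estimate $m(R)$.

(i) At $R=p_n$ we have $\beta=0$ and $D=1$, so $m(p_n)$ is the value for the ball. Put $b=p_n^2-n+1>0$. At $p_n$ we also have $\beta'=-b/p_n$ and $V'=-nV/p_n$. Hence

$$m'(p_n)=-\frac{nV(p_n)}{p_n}\Big(1-\frac{nb\,I(p_n)}{(n-1)p_n}\Big).$$

The logarithm of the integrand of $I$ is concave. Bounding it by its tangent at $r=p_n$ gives $I(p_n)\le(n-1)p_n/(nb+n-1)$. Thus $m'(p_n)<0$, and $m(R)>m(p_n)$ for $R$ slightly less than $p_n$.

(ii) Fix $a>0$ and take $R^2=n-a\sqrt{2n}$. By (11), $\sqrt n\,\beta(R)\to\sqrt2a$ and $\sqrt n\,V(R)\to2\sqrt2a$. With $r=R+s$, the integrand of $I(R)$ tends to $e^{\sqrt2as-s^2}$ and is bounded by $e^{C_as-s^2/2}$. Therefore $I(R)\to\Phi(a)/(\sqrt2\phi(a))$ and $D(R)\to1+a\Phi(a)/\phi(a)$. Insert these limits in (13) and maximize over $a$. □

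## 5. The second-order constant

We now show that no sequence of domains does better than those of Section 4.2. The proof recovers their main features. The potential $U$ is negligible except near one sphere, and the mass near that sphere must be balanced by at least as much outer mass as a Gaussian tail provides.

**THEOREM 11.** *As $n\to\infty$, $\sqrt n\,(\kappa_n-n+1)\to c_*$. Consequently, the infimum of $\lambda_1^*$ over domains with $\Sigma=\mathrm{Id}$ is $1+1/n-(c_*+o(1))n^{-3/2}$.*

PROOF. Consider domains of dimensions $n\to\infty$, scaled so that $\lambda_1^*=1$, with $n-1\le\operatorname{tr}\Sigma\le n$. By Theorem 10 it suffices to show that

$$\limsup\sqrt n\,(\operatorname{tr}\Sigma-n+1)\le c_*.$$

We pass to a subsequence realizing this upper limit, and to further subsequences as needed.

Let $(\mathrm{Id},T)$ be the pair of Lemma 1(ii). Put $R=R_\Omega$ and

$$Z=\frac{|x|^2-n}{\sqrt{2n}},\qquad Z_-=\max(-Z,0),\qquad a_n=\frac{n-R^2}{\sqrt{2n}}.$$

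By (8), $R^2\le n+2$. Lemmas 2 and 3 give

$$\langle U^2\rangle\le Cn^{-2},\qquad\langle|\nabla U|^2\rangle=\mathbf EU\le Cn^{-1},\qquad\mathbf EZ^2\le18, \tag{14}$$

$$\sqrt n\,\big(\operatorname{tr}\Sigma-n+1+\langle|T+\nabla w|^2\rangle\big)\le\sqrt2\,\mathbf E(nUZ_-)+o(1). \tag{15}$$

The right side of (15) is bounded, so $\langle|T+\nabla w|^2\rangle\to0$. Since $|\nabla Z_-|^2\le2$, the Poincaré inequality applied to $Z_-^2$ gives $\mathbf EZ_-^4\le C$.

We may suppose that $a_n\to a\in[0,\infty]$ and that $Z$ converges in law to some $Z_\infty$.

*Step 1. For every real $b>-a$,*

$$\mathbf E(nU;\ Z>b)\to0. \tag{16}$$

Let $\Omega^b=\Omega\cap\{Z>b\}$. Let $\nu_t$ be the law of $\mathbf X+\sqrt t\,\mathbf N$, where $\mathbf N$ is an independent standard normal r.v. The heat kernel representation of $G$ gives

$$\mathbf E(nU;\ Z>b)=\frac12\int_0^\infty\nu_{s/n}(\Omega^b)\,ds.$$

By Plancherel's theorem, $\nu_t(\Omega)=\langle\chi\,e^{t\Delta/2}\chi\rangle\le4t^{-2}\langle U^2\rangle$. The integrand is therefore at most $\min(1,Cs^{-2})$, and it suffices to show that it tends to zero for fixed $s$.

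Let $t=s/n$, and let $\gamma_t$ be the centered normal law with covariance $(1+t)\mathrm{Id}$. On $\Omega^b$ we have $|x|^2>R^2+(a_n+b)\sqrt{2n}$, while $|\Omega^b|\le|B_R|$. Comparing the density of $\gamma_t$ on these two sets gives

$$\gamma_t(\Omega^b)\le\exp\Big(-\frac{(a_n+b)\sqrt{2n}}{2(1+t)}\Big).$$

By (7), $\mathrm{Id}-T$ is a Stein kernel of $\mathbf X$. Ledoux, Nourdin and Peccati (2015, Proposition 2.4) show that the Fisher information of $e^{-\tau}\mathbf X+\sqrt{1-e^{-2\tau}}\,\mathbf N$, relative to the standard normal law, is then at most $e^{-4\tau}(1-e^{-2\tau})^{-1}\mathbf E|T|^2$. Integrating by de Bruijn's formula, we bound the relative entropy:

$$\operatorname{Ent}(\nu_t\mid\gamma_t)\le\tfrac12\log(1+1/t)=O(\log n).$$

The entropy inequality now gives

$$\nu_t(\Omega^b)\le\frac{\operatorname{Ent}(\nu_t\mid\gamma_t)+\log2}{-\log\gamma_t(\Omega^b)}=O\Big(\frac{\log n}{\sqrt n}\Big).$$

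This proves (16).

*Step 2. Reduction to an atom.* Suppose first that $a=\infty$. For every $b<0$, the bound on $\mathbf EZ_-^4$ and (14) give

$$\mathbf E(nUZ_-)\le|b|\,\mathbf E(nU;\ Z>b)+C/|b|.$$

By (16) the right side of (15) then tends to zero, and we are done.

Suppose from now on that $a<\infty$. For $\eta>0$ and large $n$,

$$\mathbf P(Z\le-a-\eta)\le\Big(\frac{n-(a+\eta)\sqrt{2n}}{R^2}\Big)^{n/2}\to0.$$

So $Z_\infty\ge-a$, and Hölder's inequality gives $\mathbf E(nUZ_-)\le(a+\eta)\mathbf E(nU)+o(1)$.

Take $b=-a+\eta$ and $A=\Omega\setminus\Omega^b$. The symmetry and positivity of $G$ give

$$\int_\Omega U\le\int_AU_A+2\int_{\Omega^b}U.$$

By Lemma 2 and (16), $\mathbf E(nU)\le2\mathbf P(Z\le-a+\eta)+o(1)$. Letting $\eta\to0$, we conclude from (15) that

$$\limsup\sqrt n\,(\operatorname{tr}\Sigma-n+1)\le2\sqrt2\,ap,\qquad p=\mathbf P(Z_\infty=-a). \tag{17}$$

*Step 3. If $f$ is smooth and $f'$ is nonnegative with compact support, then*

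$$\mathbf E\big(f'(Z_\infty)-Z_\infty f(Z_\infty)\big)\ge0. \tag{18}$$

Constants in this step may depend on $f$. Put $r=|x|$, $\omega(r)=f'(Z)$ and $v=(2n)^{-1/2}f(Z)\,x$. On the support of $\omega$ we have $r^2=n+O(\sqrt n)$. The matrix

$$\nabla v=(2n)^{-1/2}f(Z)\,\mathrm{Id}+n^{-1}\omega\,x\otimes x$$

therefore has bounded Hilbert–Schmidt norm. By (7),

$$\mathbf E(f'(Z)-Zf(Z))=\mathbf E(T:\nabla v)+o(1)=-\mathbf E(\nabla w:\nabla v)+o(1).$$

We have $G*(\chi x)=xU+2\nabla(G*U)$, since both sides vanish at infinity and have the same Laplacian. Thus

$$\nabla w=\nabla^2U+x\otimes\nabla U+U\,\mathrm{Id}+2\nabla^2(G*U).$$

The last two terms have mean squares at most $n\langle U^2\rangle$ and $4\langle U^2\rangle$, which tend to zero. The product of the first two terms with $\nabla v$ is

$$(2n)^{-1/2}f(Z)(\Delta U+rU_r)+\frac{r^2}n\,\omega\,(U_{rr}+rU_r).$$

By (14), the first summand has expectation $O(n^{-1/2})$. Let $\Delta_r=\partial_r^2+(n-1)r^{-1}\partial_r$. The second summand differs from $\omega\Delta_rU$ by at most $Cn^{-1/2}|U_{rr}|+C|U_r|$, whose expectation tends to zero. Since $\chi=-\Delta U$, we obtain

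$$\mathbf E(f'(Z)-Zf(Z))=\langle\omega\,\Delta U\,\Delta_rU\rangle+o(1).$$

Write $\Delta=\Delta_r+r^{-2}\Delta_S$, where the subscript $S$ refers to the unit sphere. Integration by parts on the sphere and then in $r$ gives

$$\langle\omega\,\Delta U\,\Delta_rU\rangle=\langle\omega(\Delta_rU)^2\rangle+\langle\omega r^{-2}|\partial_r\nabla_SU|^2\rangle-\tfrac12\langle\Delta_r(\omega r^{-2})\,|\nabla_SU|^2\rangle.$$

This identity extends from smooth functions to $U\in H^2_{\rm loc}$ by approximation. Its first two terms are nonnegative. The derivatives $\omega'$ and $\omega''$ are bounded, so $r^2|\Delta_r(\omega r^{-2})|\le C\sqrt n$. Since $|\nabla_SU|\le r|\nabla U|$, the third term is $O(n^{-1/2})$ by (14). This proves (18).

*Step 4. The size of the atom.* The Mills ratio $M=(1-\Phi)/\phi$ satisfies $M'=zM-1<0$, and $M$ and $M'$ are bounded on $[-a,\infty)$. Choose $\zeta_k\in C_c^\infty(-a,\infty)$ with $0\le\zeta_k\uparrow1$ on $(-a,\infty)$. Define $f_k$ by $f_k(-a)=-M(-a)$ and $f_k'=-\zeta_kM'$.

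Then $f_k'-zf_k$ tends to 1 for $z>-a$ and equals $-aM(-a)$ at $z=-a$. It is bounded by a constant multiple of $1+|z|$, uniformly in $k$. By (18) and dominated convergence,

$$1-p\ge p\,aM(-a)=p\,\frac{a\Phi(a)}{\phi(a)}.$$

Hence $p\le\phi(a)/(\phi(a)+a\Phi(a))$, and the right side of (17) is at most $c_*$. This proves the first assertion. The second follows from it, because Theorem 10 holds with $\Sigma=\mathrm{Id}$, in which case $\operatorname{tr}\Sigma=n$. □

## 6. Discussion: extensions and open problems

Uniformity is essential to the lower bounds. Salinelli (1998) defines NLPCs for all densities bounded above and away from zero. For a standard normal density truncated to a growing cube, the proof of Theorem 7 shows that all $n$ ratios $\lambda_j^*/\lambda_j$ tend to 1. Thus no gap holds throughout that larger class.

Lemmas 2 and 3 also have a consequence for normal approximation. Every centered uniform distribution on a domain with $\operatorname{tr}\Sigma=n$ has squared Stein discrepancy at least $1-Cn^{-1/2}$, however close it is to the normal law in Wasserstein distance.

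Several questions remain open. We have not determined $\kappa_n$ in any fixed dimension $n\ge2$, nor the best constant in the error term of (2), nor the exact order of the error in (3). The domains that beat the ball in Theorem 10 have many holes. We do not know whether the ball maximizes $\operatorname{tr}\Sigma/\lambda_1^*$ among convex domains.
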